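\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cH}{\mathcal H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\In}[1]{\|#1\|_{\mathrm I}}
\DeclareMathOperator*{\essinf}{ess\,inf}
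\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Linear Forward-Backward Stochastic Differential Equations Driven by L\'evy Processes with a Vanishing Delay and Application to LQ Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a fully coupled linear forward-backward stochastic differential equation, driven by a Brownian motion and Teugels martingales, remains well posed as its delay and advance $\delta$ tend to zero. The coefficients may be random. They are bounded and conditionally $\frac12$-H\"older in time, and the undelayed Riccati equation is assumed to have a regular solution. No monotonicity is imposed. The solution operators are bounded uniformly in small $\delta$ if and only if certain Toeplitz operators, one for each time, and all their finite truncations at the terminal time are uniformly invertible. For indefinite linear-quadratic (LQ) problems with state and control delays, under a corresponding Riccati assumption, we characterize uniform convexity with a constant independent of $\delta$. When it holds, we compute the term of order $\delta$ in the optimal value and construct a control that is optimal up to $o(\delta)$. Examples show that otherwise an arbitrarily small delay can destroy uniqueness, or change the value by a finite or an infinite amount.
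\end{abstract}

\section{Introduction}

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng \cite{PP}, and coupled forward-backward equations (FBSDEs) to Antonelli \cite{An}. Lipschitz continuity does not make a coupled system solvable. One remedy is monotonicity, used by Hu and Peng \cite{HP} and refined by Yu \cite{Yu} into domination-monotonicity conditions. For linear systems, another is decoupling by a Riccati equation; see Yong \cite{Yo1,Yo2}.

Nualart and Schoutens \cite{NS} showed that the Teugels martingales of a L\'evy process have the representation property, and an independent Brownian motion was added in \cite{BEE}. Control problems with delay lead to the anticipated BSDEs of Peng and Yang \cite{PY}, and to FBSDEs with both delays and advances \cite{CW}. Xu, Tang and Meng \cite{XTM} combined these ingredients in a class of equations that they call FBSDELDAs. They proved unique solvability under domination-monotonicity conditions and applied it to LQ problems.

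Two features of \cite{XTM} are our starting point. The martingale coefficients of the forward equation may depend on delayed and anticipated values of the backward integrands. Also, the constant in the estimate of \cite[Theorem 3.1]{XTM} does not involve the delay $\delta$. This suggests a question.
\begin{quote}
\emph{Exactly which FBSDELDAs are well posed uniformly as $\delta\downarrow0$, and what does a small delay cost in the associated LQ problem?}
\end{quote}
We answer it for linear equations whose undelayed Riccati equation has a regular solution. Let $M$ collect the Brownian motion and the Teugels martingales, let $Z=(z,k)$ collect the corresponding integrands, and put $\theta=(x,y,Z)$. The equation is
\begin{equation}\label{eq}
\left\{\begin{aligned}
dx_t&=(b_\delta\theta+\psi)_t\,dt+(\sigma_\delta\theta+\gamma)_t\,dM_t,& x_0&=a,\\
dy_t&=(f_\delta\theta+\varphi)_t\,dt+Z_t\,dM_t,& y_T&=Gx_T+\eta .
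\end{aligned}\right.
\end{equation}
In the basic case, for $h=b,\sigma,f$,
\[
(h_\delta\theta)_t=h_0(t)\theta_t+h_-(t)\theta_{t-\delta}+h_+(t)\E^{\cF_t}[\theta_{t+\delta}],
\]
with $\theta=0$ outside $[0,T]$. Prescribed initial segments can be absorbed in $\psi,\gamma,\varphi$.

The limit $\delta\downarrow0$ is singular, because $Z$ can oscillate on the scale $\delta$ and stochastic integrals do not average such oscillations out. Theorem \ref{main} gives a necessary and sufficient condition for uniform well-posedness. It involves only the Riccati solution and the dependence of $\sigma_\delta$ on $Z$. New information can start an oscillation at any time, so a Toeplitz operator on a half-line must be invertible at \emph{every} time. Information can also arrive any number of delays before $T$, so \emph{every} finite truncation must be invertible at time $T$. Theorem \ref{lq} gives the analogous criterion for indefinite LQ problems. Under that criterion it proves $V_\delta=V_0+\delta V'+o(\delta)$ for the optimal value, with an explicit $V'$ that involves two spectral factorizations.

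The results for delayed FBSDEs in \cite{CW,XTM} are sufficient conditions of monotone type, and the recent one in \cite{AM} requires a small horizon or Lipschitz constant. They allow nonlinear coefficients, which we do not treat. Stochastic LQ problems with a fixed delay have been solved through infinite-dimensional Riccati systems; see Lefebvre and Miller \cite{LM} and Meng, Wang and Zhang \cite{MWZ}. Expansions in a small delay, with boundary layers, are known in deterministic control \cite{SR,FS}. Bank and Dolinsky \cite{BD} obtained a scaling limit for a vanishing information delay in utility indifference pricing. To our knowledge, neither criterion above nor the formula for $V'$ has appeared before.

Several ideas are borrowed. That small delays can destroy stability is known from Datko, Lagnese and Polis \cite{DLP}. Wiener--Hopf criteria for stationary discrete-time equations with lags and expected leads are due to Onatski \cite{On} and Al-Sadoon \cite{AS}. Freezing coefficients and testing limit operators is a standard method for Toeplitz matrices \cite{BS}. What we add is a reduction of \eqref{eq} in operator norm to a difference equation for $Z$, and a localization lemma for adapted processes which allows the coefficients to jump with the L\'evy process.

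Section \ref{s2} fixes notation and proves two lemmas on the delay operator. Section \ref{s3} treats equation \eqref{eq}, and Section \ref{s4} treats the LQ problem.

\section{Notations and Preliminaries}\label{s2}

Let $(\cF_t)_{t\le T}$ be the augmented filtration of a Brownian motion $W=(W^1,\dots,W^d)$, $d\ge1$, and an independent real L\'evy process. Its L\'evy measure $\nu$ satisfies $\int_{|r|>1}e^{c|r|}\nu(dr)<\infty$ for some $c>0$. Let $M=(M^j)$ list the components of $W$ and the nonzero orthonormalized Teugels martingales. Every square integrable martingale is a constant plus $\int\kappa\,dM=\sum_j\int\kappa^jdM^j$, and the It\^o isometry holds with the $l^2$ norm \cite{NS,BEE}. Integrands are always replaced by predictable versions.

Throughout, $0<\delta<1\wedge T$, and $K$ denotes a constant independent of $\delta$. For a separable real Hilbert space $\HH$ we use the following classes.
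\begin{itemize}
\item $L^2(\HH)$: progressive $\HH$-valued processes with $\|u\|^2=\E\int_0^T|u_t|^2dt<\infty$. Brackets between processes without time arguments denote the inner product of this space.
\item It\^o processes: finite-dimensional c\`adl\`ag processes with $dx=\dot x\,dt+\nabla x\,dM$ and $\In{x}=|x_0|+\|\dot x\|+\|\nabla x\|<\infty$. Thus $\dot x$ is the drift and $\nabla x$ is the integrand.
\item $\cI$: matrix-valued It\^o processes $c$ for which $c$, $\dot c$ and $\nabla c$ are bounded.
\item $\cR$: bounded, strongly progressive, operator-valued processes $c$ such that, in operator norm,
\begin{equation}\label{reg}
\E^{\cF_s}|c_t-c_s|^2\le K(t-s),\qquad 0\le s\le t\le T .
\end{equation}
\end{itemize}
The class $\cR$ contains $\cI$ and all bounded Lipschitz functions of time and the current values of the two driving processes. It is closed under sums, products, adjoints and uniformly bounded inverses.

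For $c\in\cI$ and an It\^o process $x$, the product rule reads
\begin{equation}\label{prod}
d(cx)=(\dot c\,x+c\dot x+\nabla c\cdot\nabla x)\,dt+\big((\nabla c)x+\mathbf c\,\nabla x\big)\,dM ,
\end{equation}
where $\nabla c\cdot\kappa=\sum_j(\nabla c)^j\kappa^j$. To describe $\mathbf c$, identify an integrand $\kappa$ isometrically with its Gaussian components together with its integrand $\kappa(\cdot)\in L^2(\nu)$ against the compensated jump measure. Then $\mathbf c_t$ multiplies the Gaussian components by $c_{t-}$. It multiplies $\kappa(r)$ by $c_{t-}+\nabla c_t(r)$, the value of $c$ after a jump of size $r$. Hence $\mathbf c$ is essentially bounded, and $\mathbf c=c$ if $c$ is continuous. It follows that $\cI$ is closed under products and that $\In{cx}\le K\In x$.

The delay operator on $L^2(\HH)$ and its adjoint are the contractions
\[
(Su)_t=u_{t-\delta}\mathbf 1_{\{t>\delta\}},\qquad
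(S^*u)_t=\E^{\cF_t}[u_{t+\delta}]\mathbf 1_{\{t\le T-\delta\}} .
\]
A \emph{word} $\tau$ is a finite, possibly empty, product of a letter and its adjoint. We write $\tau(A)$ for the result of substituting an operator $A$ for the letter.

\begin{lem}\label{slow}
Let $\tau$ be a word, $c\in\cR$, and $x$ an It\^o process. Then
\begin{equation}\label{comm}
\|c\,\tau(S)-\tau(S)c\|\le K\sqrt\delta,\qquad
\|(\tau(S)-I)(cx)\|\le K\sqrt\delta\,\In x .
\end{equation}
Moreover, $\tau(S)\to I$ strongly as $\delta\downarrow0$.
\end{lem}

\begin{proof}
For $t>\delta$ we have $(cSu-Scu)_t=(c_t-c_{t-\delta})u_{t-\delta}$. Since $u_{t-\delta}$ is $\cF_{t-\delta}$-measurable, \eqref{reg} gives the first bound for $S$. Taking adjoints gives it for $S^*$. Next,
\[
\sup_t\E|x_t|^2\le K\In x^2,\qquad
\E\int_\delta^T|x_t-x_{t-\delta}|^2dt\le2\delta^2\|\dot x\|^2+2\delta\|\nabla x\|^2 .
\]
With Jensen's inequality this gives the second bound for $S$ and $S^*$ when $c=I$. Both bounds extend to words by telescoping, and the first then allows a general $c$ in the second. Finally, finite sums of real It\^o processes times fixed vectors are dense in $L^2(\HH)$.
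\end{proof}

For $1\le N\le\infty$ let $\sS_N$ be the right shift on $\HH^N$, where $\HH^\infty=l^2(\HH)$. That is, $(\sS_N\bu)_1=0$ and $(\sS_N\bu)_k=\bu_{k-1}$ for $k\ge2$. Given finitely many $c_\tau\in\cR$ acting on $\HH$, put
\begin{equation}\label{frozen}
\cA_\delta=\sum_\tau c_\tau\,\tau(S),\qquad \sT_N(t)=\sum_\tau c_\tau(t)\,\tau(\sS_N).
\end{equation}
If $\cA_\delta=c_0+c_-S+c_+S^*$, then $\sT_\infty(t)$ is a block tridiagonal Toeplitz operator and the $\sT_N(t)$ are its finite sections. For an operator $A$ define
\[
\mathfrak m(A)=\inf_{|u|=1}|Au|,\qquad
\mathfrak n(A)=\mathfrak m(A)\wedge\mathfrak m(A^*),\qquad
\lambda(A)=\inf_{|u|=1}\ip{Au}u .
\]
These functionals are $1$-Lipschitz. We have $\mathfrak n(A)=\|A^{-1}\|^{-1}$ if $A$ is invertible, and $\mathfrak n(A)=0$ otherwise.

\begin{lem}\label{loc}
For each $\mathfrak f\in\{\mathfrak m,\mathfrak n,\lambda\}$,
\[
\lim_{\delta\downarrow0}\mathfrak f(\cA_\delta)=\mathfrak f_*:=
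\min\Big\{\inf_{t\in[0,T]}\essinf_\Omega\mathfrak f(\sT_\infty(t)),\ \inf_{N<\infty}\essinf_\Omega\mathfrak f(\sT_N(T))\Big\}.
\]
\end{lem}

\begin{proof}
By Lemma \ref{slow}, $\cA_\delta^*$ is within $K\sqrt\delta$ of an operator of the form \eqref{frozen} whose frozen operators are $\sT_N(t)^*$. Also $\lambda(A)=\mathfrak m(\frac12(A+A^*)+cI)-c$ for $c\ge\|A\|$. So it suffices to treat $\mathfrak m$. Let $p\ge1$ bound the lengths of the words, and put $h=\delta^{3/4}$.

\emph{Step 1: a local lower bound.} Suppose that $u$ vanishes outside a closed interval $\mathsf I$ of length $2h$. We claim that
\begin{equation}\label{low}
\|\cA_\delta u\|\ge(\mathfrak m_*-K\delta^{1/4})\|u\| .
\end{equation}
For $r\in(0,\delta]$ let $t_1<\dots<t_N$ be the points of $(r+\delta\mathbb Z)\cap(0,T]$ within distance $p\delta$ of $\mathsf I$. Then $N\le K\delta^{-1/4}$. On $r+\delta\mathbb Z$, every word of length at most $p$ applied to $u$ is supported on these points. By Fubini's theorem it suffices to prove \eqref{low} on this chain for almost every $r$, in the norm $|\cdot|_2$ of $L^2(\Omega;\HH^N)$.

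Write $\bu=(u_{t_k})_{k\le N}=\sum_{j=1}^N\bu^j$, where
\[
\bu^1=\E^{\cF_{t_1}}\bu,\qquad \bu^j=\E^{\cF_{t_j}}\bu-\E^{\cF_{t_{j-1}}}\bu\quad(j\ge2).
\]
The sum is orthogonal. The first $j-1$ entries of $\bu^j$ vanish by adaptedness. We identify such vectors with elements of $\HH^{N_j}$, where $N_j=N-j+1$. On the $j$th component, $S$ and $S^*$ restricted to the chain act as $\sS_{N_j}$ and $\sS_{N_j}^*$. Indeed, $\bu^j$ is $\cF_{t_j}$-measurable, and for $j\ge2$ its conditional expectation at $t_{j-1}$ is zero.

Put $\bv^j=\sT_{N_j}(t_j)\bu^j$. By \eqref{reg}, the contribution of $\bu^j$ to $\cA_\delta u$ differs from $\bv^j$ by at most $K\sqrt h\,|\bu^j|_2$. For $j\ge2$, the conditional Cauchy--Schwarz inequality gives
\[
\big|\E^{\cF_{t_{j-1}}}\bv^j\big|_2
=\big|\E^{\cF_{t_{j-1}}}\big[(\sT_{N_j}(t_j)-\sT_{N_j}(t_{j-1}))\bu^j\big]\big|_2
\le K\sqrt\delta\,|\bu^j|_2 .
\]
After these conditional expectations are subtracted, the $\bv^j$ are orthogonal. Therefore
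\[
\big|((\cA_\delta u)_{t_k})_k\big|_2\ge\Big(\sum_j|\bv^j|_2^2\Big)^{1/2}-K\sqrt{Nh}\,|\bu|_2,
\qquad \sqrt{Nh}\le K\delta^{1/4}.
\]
If $\sup\mathsf I+p\delta\le T$, the last $p$ entries of $\bu$ vanish. Then $\bv^j=\sT_\infty(t_j)\bu^j$ after padding with zeros. Otherwise $T-t_j\le Kh$, and $|\bv^j-\sT_{N_j}(T)\bu^j|_2\le K\sqrt h\,|\bu^j|_2$ by \eqref{reg}. In both cases $|\bv^j|_2\ge(\mathfrak m_*-K\sqrt h)|\bu^j|_2$. This proves \eqref{low}.

\emph{Step 2: patching.} For $i\in\mathbb Z$ let $\chi_i(t)=\cos(\frac\pi2(t/h-i))\mathbf 1_{\{|t/h-i|\le1\}}$. Then $\sum_i\chi_i^2=1$ and $\sum_i|\chi_i(t)-\chi_i(s)|^2\le K|t-s|^2/h^2$. Each of our words satisfies $\tau(S)\chi_i=\chi_i(\cdot-k\delta)\tau(S)$ for an integer $k=k(\tau)$ with $|k|\le p$. Hence, for any $u$,
\[
\|\cA_\delta u\|=\Big(\sum_i\|\chi_i\cA_\delta u\|^2\Big)^{1/2}
\ge\Big(\sum_i\|\cA_\delta\chi_iu\|^2\Big)^{1/2}-K\frac\delta h\|u\| .
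\]
Since $\delta/h=\delta^{1/4}$, Step 1 shows that \eqref{low} holds for all $u$.

\emph{Step 3: the upper bound.} Let $s=T-N\delta\ge\delta$, let $A\in\cF_{s-\delta}$ have positive probability, and put $\epsilon=\operatorname{sign}(W^1_s-W^1_{s-\delta^2})$. The map
\[
\mathcal J\bu=(\delta\,\mathbb P(A))^{-1/2}\,\mathbf 1_A\,\epsilon\sum_{k=1}^N\bu_k\mathbf 1_{(s+(k-1)\delta,\,s+k\delta]}
\]
is an isometry from $\HH^N$ into $L^2(\HH)$, and $S\mathcal J=\mathcal J\sS_N$. Since $\E^{\cF_t}\epsilon=0$ for $t\le s-\delta^2$, we also have $\|S^*\mathcal J-\mathcal J\sS_N^*\|\le\sqrt\delta$.

Let $\bu$ be a deterministic unit vector supported on its first $k_0$ entries. By \eqref{reg},
\[
\|\cA_\delta\mathcal J\bu\|\le\E\big[|\sT_N(s-\delta)\bu|^2\,\big|\,A\big]^{1/2}+K\sqrt{k_0\delta}.
\]
As $A$ is arbitrary, $\mathfrak m(\cA_\delta)\le|\sT_N(s-\delta)\bu|+K\sqrt{k_0\delta}$ almost surely. Let $\delta\downarrow0$, either with $N$ fixed, or with $N\to\infty$ and $s\to t\in[0,T]$. The coefficients are continuous in probability. So $\limsup\mathfrak m(\cA_\delta)$ is almost surely at most $|\sT_N(T)\bu|$ in the first case, and at most $|\sT_\infty(t)\bu|$ in the second. Take the infimum over countable dense sets of such $\bu$.
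\end{proof}

\section{FBSDELDAs with a vanishing delay}\label{s3}

We study \eqref{eq} with $x,y$ in $\R^n$, $Z$ in $l^2(\R^n)$, and
\[
h_\delta=\sum_\tau h_\tau\,\tau(S),\qquad h=b,\sigma,f .
\]
General words allow multiple delays and the operation $SS^*$, which is conditioning on $\cF_{t-\delta}$ and also occurs in \cite{XTM}. The \emph{undelayed equation} is \eqref{eq} with $h_\delta$ replaced by $h=\sum_\tau h_\tau$. Superscripts denote blocks, so that $h\theta=h^xx+h^yy+h^zZ$.

\begin{ass}\label{a1}
The coefficients $b_\tau,\sigma_\tau,f_\tau$ belong to $\cR$ and do not depend on $\delta$. Only finitely many are nonzero.
\end{ass}

\begin{ass}\label{a2}
There is $P\in\cI$ with $P_T=G$ and the following properties. The process $\nabla P$ and the operator $\bP$ of \eqref{prod} have versions in $\cR$. The operator $\Upsilon=I-\bP\sigma^z$ has a uniformly bounded inverse. With $\mathsf f=f-Pb-\nabla P\cdot\sigma$,
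\begin{equation}\label{ric}
\dot P=\mathsf f^x+\mathsf f^yP+\mathsf f^zL,\qquad L=\Upsilon^{-1}(\nabla P+\bP\sigma^x+\bP\sigma^yP).
\end{equation}
\end{ass}

Assumption \ref{a2} concerns only the undelayed equation. If the coefficients and $G$ are deterministic, it holds as soon as the ordinary Riccati equation has a solution on $[0,T]$ with $I-P\sigma^z$ invertible. For random coefficients it includes regularity of that solution, which we assume and do not derive.

The data $\mathsf d=(a,\eta,\psi,\gamma,\varphi)$ range over the Hilbert space
\[
\mathcal D=\R^n\times L^2(\Omega,\cF_T;\R^n)\times L^2(\R^n)\times L^2(l^2(\R^n))\times L^2(\R^n).
\]
A solution consists of It\^o processes $x,y$ and $Z=\nabla y$, with norm $\In\theta=\In x+\In y$. If \eqref{eq} has exactly one solution $\cG_\delta\mathsf d$ for every $\mathsf d$, put $\mathcal K(\delta)=\|\cG_\delta\|$. Otherwise put $\mathcal K(\delta)=\infty$. In this section
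\begin{equation}\label{toe}
\cA_\delta=I-\bP\sigma^z_\delta,\qquad
\sT_N(t)=I-\bP_t\sum_\tau\sigma^z_\tau(t)\,\tau(\sS_N).
\end{equation}

\begin{thm}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and consider the following condition.
\begin{quote}
\textup{(T)} The operators $\sT_\infty(t)$, $t\in[0,T]$, and $\sT_N(T)$, $1\le N<\infty$, are each almost surely invertible, with inverses bounded by one constant.
\end{quote}
\textup{(i)} If \textup{(T)} holds, then $\limsup_{\delta\downarrow0}\mathcal K(\delta)<\infty$. For every $\mathsf d$, the solution $\theta^\delta$ converges in $\In\cdot$ to the undelayed solution $\theta^0$. If $\mathsf d=(a,0,0,0,0)$, then $\In{\theta^\delta-\theta^0}\le K\sqrt\delta\,|a|$ for small $\delta$.

\noindent\textup{(ii)} If \textup{(T)} fails, then $\mathcal K(\delta)\to\infty$ as $\delta\downarrow0$.
\end{thm}

By the equation and Doob's inequality, the theorem is unchanged if solutions are measured in the norm $(\E\sup|x|^2+\E\sup|y|^2+\|Z\|^2)^{1/2}$ used in \cite{XTM}. For the proof, we first record the usual decoupling \cite{Yo1,Yo2} in our notation.

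\begin{lem}\label{dec}
The undelayed equation has a unique solution $\cG\mathsf d=(x,y,Z)$. It satisfies
\begin{equation}\label{rep}
y=Px+p,\qquad Z=Lx+\Upsilon^{-1}(\bP\sigma^yp+\bP\gamma+q),
\end{equation}
where $(p,q)$ solves
\begin{equation}\label{bsde}
dp=\big[\mathsf f^yp+\mathsf f^z\Upsilon^{-1}(\bP\sigma^yp+\bP\gamma+q)+\varphi-P\psi-\nabla P\cdot\gamma\big]dt+q\,dM,\qquad p_T=\eta .
\end{equation}
Moreover, $\In x+\In y+\In p\le K\|\mathsf d\|$.
\end{lem}

\begin{proof}
Given a solution, set $p=y-Px$ and $q=\nabla p$. By \eqref{prod},
\[
q=Z-(\nabla P)x-\bP(\sigma\theta+\gamma),\qquad
\dot p=\mathsf f\theta-\dot Px+\varphi-P\psi-\nabla P\cdot\gamma .
\]
The first identity gives \eqref{rep}. The second, with \eqref{ric}, gives \eqref{bsde}. Conversely, \eqref{bsde} is a linear BSDE with bounded coefficients, and \eqref{rep} turns the forward equation into a linear SDE with bounded coefficients. Both are uniquely solvable with the standard $L^2$ estimates, and the calculation is reversible.
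\end{proof}

Define the uniformly bounded operators
\[
\Delta\theta=\big(0,0,(b_\delta-b)\theta,(\sigma_\delta-\sigma)\theta,(f_\delta-f)\theta\big),\qquad
\Delta^zZ=\Delta(0,0,Z),\qquad
\mathcal E\mathsf d=\Upsilon^{-1}(\bP\gamma+q).
\]
Here $\Delta$ acts on all square integrable triples, and $q$ comes from \eqref{bsde}.

\begin{lem}\label{red}
We have $\|\Delta\cG-\Delta^z\mathcal E\|\le K\sqrt\delta$ and $\|I-\mathcal E\Delta^z-\Upsilon^{-1}\cA_\delta\|\le K\sqrt\delta$.
\end{lem}

\begin{proof}
By \eqref{rep}, $\cG\mathsf d-(0,0,\mathcal E\mathsf d)=(x,y,Lx+\Upsilon^{-1}\bP\sigma^yp)$. Each term is an element of $\cR$ applied to an It\^o process. Since $h_\delta-h=\sum_\tau h_\tau(\tau(S)-I)$, Lemmas \ref{slow} and \ref{dec} give the first bound.

For $\mathsf d=\Delta^zZ$, equation \eqref{bsde} has the form
\[
dp=\Big[\alpha p+\beta q+\sum_\tau c_\tau(\tau(S)-I)Z\Big]dt+q\,dM,\qquad p_T=0,
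\]
with $\alpha,\beta,c_\tau\in\cR$. Let $\xi$ solve $d\xi=-\alpha^*\xi\,dt+(q-\beta^*\xi)\,dM$ with $\xi_0=0$. Then $\In\xi\le K\|q\|$. It\^o's formula for $\ip{\xi_t}{p_t}$ and Lemma \ref{slow} yield
\[
\|q\|^2=-\sum_\tau\ip{(\tau(S)^*-I)(c_\tau^*\xi)}Z\le K\sqrt\delta\,\|q\|\,\|Z\| .
\]
So $\mathcal E\Delta^z$ is within $K\sqrt\delta$ of $\Upsilon^{-1}\bP(\sigma^z_\delta-\sigma^z)=I-\Upsilon^{-1}\cA_\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
A triple solves \eqref{eq} exactly when $\theta=\cG(\mathsf d+\Delta\theta)$. Thus $\theta\mapsto\mathsf d'=\mathsf d+\Delta\theta$ is a bijection from the solutions of \eqref{eq} onto those of $(I-\Delta\cG)\mathsf d'=\mathsf d$, with inverse $\cG$. When either problem is uniquely solvable for all data,
\[
\cG_\delta=\cG(I-\Delta\cG)^{-1},\qquad (I-\Delta\cG)^{-1}=I+\Delta\cG_\delta .
\]
Fix a sequence $\delta\downarrow0$. Call a family of operators stable if it is eventually invertible along this sequence, with uniformly bounded inverses. Then $\mathcal K(\delta)$ is eventually bounded if and only if $I-\Delta\cG$ is stable.

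Stability is unaffected by perturbations that tend to zero in norm. For uniformly bounded $A$ and $B$, the families $I-AB$ and $I-BA$ are stable together, because $(I-BA)^{-1}=I+B(I-AB)^{-1}A$. By Lemma \ref{red}, the four families
\[
I-\Delta\cG,\qquad I-\Delta^z\mathcal E,\qquad I-\mathcal E\Delta^z,\qquad \cA_\delta
\]
are therefore stable together. By Lemma \ref{loc}, the last is stable exactly when $\mathfrak n_*>0$, which is (T). The sequence was arbitrary, so (ii) and the first assertion of (i) follow.

Under (T) we have $\theta^\delta-\theta^0=\cG_\delta\Delta\theta^0$, and $\Delta\theta^0\to0$ by Lemma \ref{slow}. If $\mathsf d=(a,0,0,0,0)$, then $\mathcal E\mathsf d=0$, and Lemma \ref{red} gives $\|\Delta\theta^0\|\le K\sqrt\delta\,|a|$.
\end{proof}

\begin{rmk}\label{r3}
(i) Suppose that $\cA_\delta=c_0+c_-S+c_+S^*$ with scalar processes $c_0,c_\pm$. Then (T) holds if and only if
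\[
|c_0|-|c_-+c_+|\quad\text{is bounded below by a positive constant.}
\]
Sufficiency follows from $|\ip{\sT_N\bu}\bu|\ge(|c_0|-|c_-+c_+|)|\bu|^2$. For necessity, the spectrum of $\sT_\infty$ is the possibly degenerate filled ellipse bounded by $c_0+c_-\zeta+c_+\bar\zeta$, $|\zeta|=1$; see \cite[Chapter 1]{BS}. It contains the segment with endpoints $c_0\pm(c_-+c_+)$.

(ii) In general the finite truncations cannot be omitted from (T). Let $A=\big(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\big)$ and $\cA_\delta=I-AA^\top-A^\top S+AS^*$. Then $\sT_\infty=(I+A\sS_\infty^*)(I-A^\top\sS_\infty)$ is invertible because $A^2=0$, while $\sT_1=I-AA^\top$ is singular.
\end{rmk}

\begin{exa}
Let $n=1$ and consider
\[
dx=-(SZ+S^*Z)\,dM,\qquad dy=Z\,dM,\qquad x_0=0,\quad y_T=x_T .
\]
The undelayed equation is monotone, and Assumption \ref{a2} holds with $P=1$ and $\Upsilon=3$. Condition (T) fails by Remark \ref{r3}(i). In fact uniqueness fails for every $\delta\le T/3$. Put $Z^1_t=-Z^1_{t+\delta}=W^1_t-W^1_{t-\delta}$ for $t\in(T-2\delta,T-\delta]$, and let $Z$ vanish at all other times and in all other components. Then $Z+SZ+S^*Z=0$, so $x=y=\int Z\,dM$ gives a nonzero solution.
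\end{exa}

\section{Applications in linear quadratic problems}\label{s4}

\subsection{Convexity and the cost of a small delay}

Write $w=(x,v)\in\R^{n+m}$ for the state and the control. For $v\in L^2(\R^m)$ consider
\begin{gather}
dx_t=(B_tw_t+\bar B_tw_{t-\delta})\,dt+(C_tw_t+\bar C_tw_{t-\delta})\,dM_t,\qquad x_0=a,\quad w=\phi\text{ on }[-\delta,0),\label{state}\\
J_\delta(v)=\E\Big[\int_0^T\ell_t(w_t,w_{t-\delta})\,dt+\ip{Gx_T}{x_T}\Big].\label{cost}
\end{gather}
Here $\phi$ is a continuous function on $[-1,0]$, and $\ell_t$ is a quadratic form of any signature. All coefficients are bounded, progressive and independent of $\delta$. Every type of term in the forward problem of \cite[Section 4.1]{XTM} is allowed.

\medskip\noindent\textbf{Problem (LQ$_\delta$).} Find $V_\delta=\inf_vJ_\delta(v)$ and a control that attains it.\medskip

For symmetric $P\in\cI$, define a quadratic form in $w=(x,v)$ and $w'$ by
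\begin{align*}
\cH_t(w,w')={}&\ell_t(w,w')+\ip{\dot Px}x+2\ip{Px}{Bw+\bar Bw'}+2\ip{(\nabla P)x}{Cw+\bar Cw'}\\
&+\ip{\bP(Cw+\bar Cw')}{Cw+\bar Cw'}\\
={}&\ip{H_0w}w+2\ip{H_1w'}w+\ip{H_2w'}{w'},
\end{align*}
where $H_0$ and $H_2$ are symmetric.

\begin{ass}\label{a4}
There are a symmetric $P\in\cI$ with $P_T=G$, a process $\Theta\in\cI$, and a uniformly positive definite $\widehat R$ such that
\begin{equation}\label{lqric}
\cH_t(w,w)=\ip{\widehat R_t(v-\Theta_tx)}{v-\Theta_tx}.
\end{equation}
The processes $H_0,H_1,H_2$ have versions in $\cI$, which we use from now on.
\end{ass}

Identity \eqref{lqric} is the undelayed Riccati equation. For deterministic $G$ and deterministic Lipschitz coefficients, Assumption \ref{a4} holds as soon as that equation has a solution with $\widehat R>0$ on $[0,T]$. When the noise is a single Brownian motion, this is equivalent to uniform convexity of the undelayed problem \cite{SLY}. For random coefficients the regularity is again a hypothesis.

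By \eqref{prod},
\begin{equation}\label{ito}
J_\delta(v)=\ip{P_0a}a+\E\int_0^T\cH_t(w_t,w_{t-\delta})\,dt .
\end{equation}
In particular, the undelayed problem has value $V_0=\ip{P_0a}a$ and optimal feedback $v=\Theta x$. Let $x^*$ be its optimal state, and put
\[
F=\begin{pmatrix}I\\ \Theta\end{pmatrix},\quad
\iota=\begin{pmatrix}0\\ I\end{pmatrix},\quad
\Gamma=(H_1^\top+H_2)F,\quad
w^*=Fx^*,\quad \pi^*=\Gamma x^*,\quad R_i=\iota^\top H_i\iota .
\]
Let $\lambda_*$ be the largest number such that, almost surely,
\begin{align}
\Psi_t(\zeta):=(R_0+R_2+\zeta R_1+\bar\zeta R_1^\top)(t)&\ge\lambda_*I
&&(0\le t\le T,\ |\zeta|=1),\label{bulk}\\
\sum_{k=1}^N\cH_T(\iota e_k,\iota e_{k-1})&\ge\lambda_*\sum_{k=1}^N|e_k|^2
&&(N\ge1,\ e_k\in\R^m,\ e_0=0).\label{term}
\end{align}
The undelayed problem sees only $\Psi_t(1)=\widehat R_t$.

We use the following form of matrix spectral factorization \cite{ERR}. If $Q$ is symmetric and $Q+\zeta A+\bar\zeta A^\top>0$ for $|\zeta|=1$, then $X+A^\top X^{-1}A=Q$ has exactly one positive definite solution for which $X^{-1}A$ has spectral radius less than one. When $\Psi>0$, this defines $X_t$ and $Y_t$ through
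\begin{equation}\label{fac}
X+R_1^\top X^{-1}R_1=R_0+R_2=Y+R_1Y^{-1}R_1^\top .
\end{equation}
We then set
\[
U=X^{-1}R_1,\qquad \widetilde U=Y^{-1}R_1^\top,\qquad
\Xi=Y_T-R_2(T),\qquad \Sigma=H_2-H_1^\top\iota X^{-1}\iota^\top H_1 .
\]
Finally, let $I_j=(T-(j+1)\delta,T-j\delta]\cap(0,T]$ for $j\ge0$, and
\[
\xi^*_t=w^*_0-\phi_{t-\delta}\quad(t\le\delta),\qquad
\xi^*_t=\int_{t-\delta}^t\nabla w^*\,dM\quad(t>\delta).
\]

\begin{thm}\label{lq}
Let Assumption \ref{a4} hold.

\noindent\textup{(i)} The following are equivalent.
\begin{itemize}
\item[\textup{(a)}] There is $c>0$ such that, for $a=0$, $\phi=0$ and all small $\delta$, $J_\delta(v)\ge c\|v\|^2$ for every $v$.
\item[\textup{(b)}] $\lambda_*>0$.
\item[\textup{(c)}] $\Psi$ and $\Xi$ are uniformly positive definite.
\end{itemize}
If $\lambda_*<0$, then $V_\delta=-\infty$ for all small $\delta$ and all initial data.

\noindent\textup{(ii)} If $\lambda_*>0$, then for small $\delta$ there is a unique optimal pair $(x^\delta,u^\delta)$, and $V_\delta=V_0+\delta V'+o(\delta)$, where
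\begin{equation}\label{price}
\begin{aligned}
V'={}&2\ip{\pi^*_0}{\phi_0}+\ip{\Sigma_0(w^*_0-\phi_0)}{w^*_0-\phi_0}\\
&+\E\Big[\int_0^T2\ip{\dot\pi^*_t}{w^*_t}\,dt+\int_{(0,T]}\tr\big(\Sigma_t\,d[w^*]_t\big)\Big]\\
&-\E\big[2\ip{\pi^*_T}{w^*_T}+\ip{\Xi^{-1}\iota^\top\pi^*_T}{\iota^\top\pi^*_T}\big].
\end{aligned}
\end{equation}
Here $[w^*]$ is the matrix quadratic variation of $w^*$.

\noindent\textup{(iii)} If $\lambda_*>0$, define
\begin{equation}\label{corr}
e^1=-USe^1+X^{-1}\iota^\top H_1\xi^*,\qquad
e^2_t=\E^{\cF_t}\big[(-\widetilde U_T)^j\,\Xi^{-1}\iota^\top\pi^*_T\big]\quad(t\in I_j).
\end{equation}
Then $\|u^\delta-\Theta x^\delta-e^1-e^2\|=o(\sqrt\delta)$, and the feedback $v=\Theta x+e^1+e^2$ has cost $V_\delta+o(\delta)$.
\end{thm}

The three lines of \eqref{price} come from the initial layer, the interior and the terminal layer. A jump of $w^*$ is weighted by the value of $\Sigma$ \emph{after} the jump. By \eqref{corr}, each new increment of $w^*$ produces geometrically decaying corrections of the control at successive multiples of $\delta$. The proof uses three lemmas.

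\begin{lem}\label{factor}
If $\Psi$ is uniformly positive definite, then $X$, $Y$ and their inverses are c\`adl\`ag and belong to $\cR$, and $|U_t^k|+|\widetilde U_t^k|\le K\vartheta^k$ for a constant $\vartheta<1$. Conditions \textup{(b)} and \textup{(c)} are equivalent.
\end{lem}

\begin{proof}
The triples $(R_0,R_1,R_2)$ range over a compact set on which $\Psi\ge cI$. The derivative in $X$ of the first equation in \eqref{fac} is $A\mapsto A-U^\top AU$, which is invertible. By uniqueness and the implicit function theorem, $X$ is a smooth function of the triple near this compact set. Hence $X$ and $X^{-1}$ are Lipschitz on it. The spectral radius of $U$ has a maximum below one there, and Cauchy's formula gives the bound on powers. The same arguments apply to $Y$.

Put $r_k=e_{k-1}+\widetilde U_Te_k$. By \eqref{fac},
\[
\cH_T(\iota e_k,\iota e_{k-1})=\ip{Y_Tr_k}{r_k}+\ip{\Xi e_k}{e_k}-\ip{\Xi e_{k-1}}{e_{k-1}} .
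\]
So the left side of \eqref{term} equals $\sum_{k=1}^N\ip{Y_Tr_k}{r_k}+\ip{\Xi e_N}{e_N}$. Under (b), take $e_k=(-\widetilde U_T)^{N-k}e$ for $k\ge1$ and let $N\to\infty$. This gives $\Xi\ge\lambda_*I$. Conversely, solving $e_{k-1}=r_k-\widetilde U_Te_k$ backwards gives $\sum|e_k|^2\le K(|e_N|^2+\sum|r_k|^2)$. So (c) implies (b).
\end{proof}

We parametrize controls by $e=v-\Theta x$, as in \cite{SLY} and \cite[Lemma 4.1]{XTM}. The map $v\mapsto e$ is a bijection of $L^2(\R^m)$, because \eqref{state} with $v=\Theta x+e$ is uniquely solvable. For zero initial data, Gronwall's inequality gives $\|e\|\le K\|v\|$ and $\|v\|\le K\|e\|$. Define
\[
\cN=R_0+R_1S+S^*R_1^\top+S^*R_2S,\qquad
g^1=\iota^\top H_1\xi^*,\qquad g^2=\mathbf 1_{I_0}\iota^\top\pi^*,\qquad g=g^1+g^2 .
\]
For an It\^o process $\pi$, and $w\in L^2(\R^{n+m})$ extended by $\phi$ to negative times, put
\begin{equation}\label{L}
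\begin{aligned}
\mathcal L(\pi,w)&=\E\int_0^T\ip{\pi_t}{w_{t-\delta}-w_t}\,dt\\
&=\E\Big[\int_0^\delta\ip{\pi_t}{\phi_{t-\delta}}dt
+\int_0^{T-\delta}\Big\langle\int_t^{t+\delta}\dot\pi_s\,ds,w_t\Big\rangle dt
-\int_{I_0}\ip{\pi_t}{w_t}dt\Big].
\end{aligned}
\end{equation}
The second equality follows by shifting time and conditioning on $\cF_t$. Since $S^*\xi^*=0$, Lemma \ref{slow} gives
\begin{equation}\label{orth}
\|S^*(c\xi^*)\|\le K\sqrt\delta\,\|\xi^*\|\qquad(c\in\cR).
\end{equation}

\begin{lem}\label{quad}
Let $\varrho=|a|+\sup|\phi|$ and $\varepsilon=\|e\|+\sqrt\delta\,\varrho$. For every control,
\[
\big|J_\delta(v)-V_0-2\mathcal L(\pi^*,w^*)-\ip{H_2\xi^*}{\xi^*}-\ip{\cN e}e+2\ip ge\big|\le K\sqrt\delta\,\varepsilon^2 .
\]
\end{lem}

\begin{proof}
By \eqref{lqric}, $(H_0+H_1)F=-\Gamma$. Expanding $\cH$ around $(Fx,Fx)$ gives, for $w=Fx+\iota e$,
\[
\cH(w,w')=2\ip{\Gamma x}{w'-w}+\cH(\iota e,w'-Fx).
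\]
Put $\xi=Fx+\iota Se-w_{\cdot-\delta}$. Then \eqref{ito} becomes
\begin{equation}\label{exact}
J_\delta(v)=V_0+2\mathcal L(\Gamma x,w)+\ip{\cN e}e-2\ip{\iota^\top H_1\xi}e-2\ip{\iota^\top H_2\xi}{Se}+\ip{H_2\xi}\xi .
\end{equation}
The processes $w^*,\pi^*$, their drifts and their integrands are bounded almost everywhere by $K|x^*|$, and $\sup_t\E|x_t^*|^2\le K\varrho^2$. Hence
\[
\|w^*_{\cdot-\delta}-w^*\|+\|\xi^*\|\le K\sqrt\delta\,\varrho .
\]
The difference $\hat x=x-x^*$ solves a linear delay equation with zero initial data, forced by $e$, $Se$ and $w^*_{\cdot-\delta}-w^*$. By Gronwall's inequality and \eqref{prod}, $\In{F\hat x}+\In{\Gamma\hat x}\le K\varepsilon$. Now
\[
\xi_t-\xi_t^*=((I-S)F\hat x)_t+\mathbf 1_{\{t>\delta\}}\int_{t-\delta}^t\dot w^*_s\,ds+\mathbf 1_{\{t\le\delta\}}(w_t^*-w_0^*),
\]
so $\|\xi-\xi^*\|\le K\sqrt\delta\,\varepsilon$. Replacing $\xi$ by $\xi^*$ in \eqref{exact} therefore costs at most $K\sqrt\delta\,\varepsilon^2$. By \eqref{orth}, the term $\ip{\iota^\top H_2\xi^*}{Se}$ obeys the same bound.

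Finally, insert $\Gamma x=\pi^*+\Gamma\hat x$ and $w=w^*+F\hat x+\iota e$ in the second line of \eqref{L}. Compared with $\mathcal L(\pi^*,w^*)$, the first two terms change by at most $K\delta\varepsilon(\varrho+\varepsilon)$. The third changes by $-\ip{g^2}e$, up to an error at most $K\delta\varepsilon(\varrho+\varepsilon)+K\sqrt\delta\,\varepsilon\|e\|$. Since $\sqrt\delta\,\varrho\le\varepsilon$, all these errors are at most $K\sqrt\delta\,\varepsilon^2$.
\end{proof}

From now on, constants may depend on $a$ and $\phi$.

\begin{lem}\label{cor}
If $\lambda_*>0$, then for $i=1,2$,
\[
\|e^i\|=O(\sqrt\delta),\qquad \|\cN e^i-g^i\|=o(\sqrt\delta),\qquad \|\mathbf 1_{I_0}e^1\|=O(\delta).
\]
\end{lem}

\begin{proof}
Choose $k_0$ with $|U_t^{k_0}|\le\frac14$. By Lemma \ref{slow}, $\|(US)^{k_0}\|\le\frac12$ for small $\delta$. After increasing $\vartheta<1$, we have $\|(US)^k\|\le K\vartheta^k$. Thus $e^1=\sum_{k\ge0}(-US)^kX^{-1}g^1$ has norm $O(\sqrt\delta)$.

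We have $\mathbf 1_{I_0}(US)^k=(US)^k\mathbf 1_{I_k}$. Also $\|\mathbf 1_{I_k}\xi^*\|\le K\delta$ for $k\le T/\delta-2$, and the remaining terms of the series are exponentially small. This proves $\|\mathbf 1_{I_0}e^1\|=O(\delta)$, that is, $S^*Se^1=e^1+O(\delta)$. Applying $S^*$ to \eqref{corr}, and using \eqref{comm} and \eqref{orth}, we get $S^*e^1=-Ue^1+O(\delta)$. By \eqref{comm} and \eqref{fac},
\[
\cN e^1=(R_0+R_2-R_1^\top U)e^1+R_1Se^1+O(\delta)=X(e^1+USe^1)+O(\delta)=g^1+O(\delta).
\]

Let $\beta_j=(-\widetilde U_T)^j\Xi^{-1}\iota^\top\pi_T^*$. For $t\in I_j$, both $e^2_t$ and $(\cN e^2-g^2)_t$ have $L^2(\Omega)$ norm at most $K\vartheta^j$. For fixed $j$, the latter converges in $L^2(\Omega)$, uniformly in $t\in I_j$, to
\[
R_0\beta_0+R_1\beta_1-\iota^\top\pi_T^*\quad(j=0),\qquad
(R_0+R_2)\beta_j+R_1\beta_{j+1}+R_1^\top\beta_{j-1}\quad(j\ge1),
\]
with the matrices evaluated at $T$. Here we use that It\^o processes, including the martingales $\E^{\cF_t}\beta_i$, are continuous in $L^2(\Omega)$, and that the $R_i$ are bounded. By \eqref{fac}, these limits equal $\Xi\beta_0-\iota^\top\pi_T^*=0$ and $Y_T\beta_j+R_1^\top\beta_{j-1}=0$. Each $I_j$ has length at most $\delta$, so dominated convergence in $j$ finishes the proof.
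\end{proof}

\begin{proof}[Proof of Theorem \ref{lq}]
(i) Up to $O(\sqrt\delta)$ in norm, $\cN$ equals $R_0+R_1S+R_1^\top S^*+R_2S^*S$, which has the form \eqref{frozen}. Its frozen operator $\sT_\infty(t)$ is the self-adjoint Toeplitz operator with symbol $\Psi_t$. So $\lambda(\sT_\infty(t))$ is the minimum over $\zeta$ of the least eigenvalue of $\Psi_t(\zeta)$. The quadratic form of $\sT_N(T)$ is the left side of \eqref{term}. Lemma \ref{loc} therefore gives $\lambda(\cN)\to\lambda_*$.

For zero initial data, Lemma \ref{quad} now shows that $\inf_{\|e\|=1}J_\delta\to\lambda_*$. Since $\|e\|$ and $\|v\|$ are uniformly equivalent, (a) and (b) are equivalent. Lemma \ref{factor} adds (c). If $\lambda_*<0$, the quadratic part of $J_\delta$ takes a negative value for all small $\delta$, and scaling that control gives $V_\delta=-\infty$.

(ii) and (iii). Existence and uniqueness follow from (a). Put $e^\circ=\cN^{-1}g$. By Lemma \ref{cor}, $e^\circ=e^1+e^2+o(\sqrt\delta)$ and $\|e^\circ\|=O(\sqrt\delta)$. Let
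\[
j_\delta=V_0+2\mathcal L(\pi^*,w^*)+\ip{H_2\xi^*}{\xi^*}-\ip g{e^\circ}.
\]
Complete the square in Lemma \ref{quad}, and use $\varepsilon^2\le K(\|e-e^\circ\|^2+\delta)$. For small $\delta$ this gives
\[
\tfrac12\lambda_*\|e-e^\circ\|^2-K\delta^{3/2}\le J_\delta(v)-j_\delta\le K\|e-e^\circ\|^2+K\delta^{3/2}.
\]
Hence $V_\delta=j_\delta+O(\delta^{3/2})$, and (iii) follows.

It remains to expand $j_\delta$. Lemma \ref{cor} gives $\ip{g^2}{e^1}=O(\delta^{3/2})$. Since $\cN$ is self-adjoint, also $\ip{g^1}{e^2}=\ip{e^1}{g^2}+o(\delta)=o(\delta)$. By \eqref{corr} and \eqref{orth},
\[
\ip{g^1}{e^1}=\ip{X^{-1}g^1}{g^1}+O(\delta^{3/2}),\qquad
\ip{g^2}{e^2}=\delta\,\E\ip{\Xi^{-1}\iota^\top\pi_T^*}{\iota^\top\pi_T^*}+o(\delta).
\]
Consequently
\[
j_\delta=V_0+2\mathcal L(\pi^*,w^*)+\ip{\Sigma\xi^*}{\xi^*}-\delta\,\E\ip{\Xi^{-1}\iota^\top\pi_T^*}{\iota^\top\pi_T^*}+o(\delta).
\]
By \eqref{L} and the $L^2$ convergence of moving averages,
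\[
\delta^{-1}\mathcal L(\pi^*,w^*)\to\ip{\pi_0^*}{\phi_0}+\ip{\dot\pi^*}{w^*}-\E\ip{\pi_T^*}{w_T^*}.
\]
The contribution of $(0,\delta]$ to $\delta^{-1}\ip{\Sigma\xi^*}{\xi^*}$ tends to $\ip{\Sigma_0(w_0^*-\phi_0)}{w_0^*-\phi_0}$. So \eqref{price} follows once we show that, for $\mu=\int\kappa\,dM$ with $\kappa$ square integrable,
\begin{equation}\label{qv}
\frac1\delta\,\E\int_\delta^T\ip{\Sigma_t(\mu_t-\mu_{t-\delta})}{\mu_t-\mu_{t-\delta}}\,dt\to\E\int_{(0,T]}\tr(\Sigma_s\,d[\mu]_s).
\end{equation}
Both sides are quadratic forms in $\kappa$, bounded uniformly in $\delta$. We may thus assume that $\kappa$ is bounded. Write
\[
(\mu_t-\mu_{t-\delta})(\mu_t-\mu_{t-\delta})^\top=[\mu]_t-[\mu]_{t-\delta}+A_t+A_t^\top,\qquad
A_t=\int_{t-\delta}^t(\mu_{s-}-\mu_{t-\delta})\,d\mu_s^\top .
\]
Then $\E^{\cF_{t-\delta}}A_t=0$ and $\E|A_t|^2\le K\delta^2$. Since $\Sigma\in\cR$,
\[
|\E\tr(\Sigma_tA_t)|=|\E\tr((\Sigma_t-\Sigma_{t-\delta})A_t)|\le K\delta^{3/2}.
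\]
By Fubini's theorem, the left side of \eqref{qv} therefore equals
\[
\E\int_{(0,T]}\tr\Big(\frac1\delta\int_{s\vee\delta}^{(s+\delta)\wedge T}\Sigma_t\,dt\;d[\mu]_s\Big)+O(\sqrt\delta).
\]
The process $\Sigma$ is bounded and right-continuous, and almost surely $\mu$ does not jump at $T$. Dominated convergence proves \eqref{qv}.
\end{proof}

\begin{rmk}
Suppose, as in \cite{XTM}, that the part of $\ell$ quadratic in the controls is $\ip{Rv}v+\ip{\bar Rv'}{v'}$. With $D=C\iota$ and $\bar D=\bar C\iota$,
\[
\Psi(\zeta)=R+\bar R+(D+\zeta\bar D)^*\bP(D+\zeta\bar D).
\]
If $P\ge0$, $R\ge cI$ and $R+\bar R\ge cI$ with $c>0$, then $\lambda_*\ge c$. So under Assumption \ref{a4} the expansion applies to all such definite problems. For a scalar control, \eqref{fac} gives
\[
X=Y=\tfrac14\big(\sqrt{\Psi(1)}+\sqrt{\Psi(-1)}\big)^2 .
\]
Thus even in the definite case \eqref{price} involves $\Psi(-1)$, which measures the cost of a control that changes sign after every delay.
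\end{rmk}

\subsection{Two examples}

In both examples $n=m=1$ and $\phi=0$.

\begin{exa}
Let $dx_t=(v_t+v_{t-\delta})\,dW^1_t$ and $J_\delta=\E[x_T^2-r\int_0^Tv_t^2dt]$, with $0<r<4$. The undelayed cost is $a^2+(4-r)\|v\|^2$, which is uniformly convex. Here $P=1$, $\Theta=0$ and $\Psi(\zeta)=|1+\zeta|^2-r$. Since $\Psi(-1)<0$, we have $V_\delta=-\infty$ for all small $\delta$.
\end{exa}

\begin{exa}
Let $dx_t=v_t\,dt+(v_t+\rho v_{t-\delta})\,dW^1_t$ and $J_\delta=\E x_T^2$, with $\rho\ge0$. Assumption \ref{a4} holds with $P_t=e^{-(T-t)/(1+\rho)^2}$ and $\Theta=-(1+\rho)^{-2}$.

This problem can be solved exactly. The process $u=v+\rho Sv$ ranges over all of $L^2(\R)$. If $\alpha_t=\sum_{i=0}^j(-\rho)^i$ on $I_j$, then $\alpha+\rho S^*\alpha=1$, so
\[
x_T=a+\int_0^T\alpha_tu_t\,dt+\int_0^Tu_t\,dW^1_t .
\]
This is an undelayed problem, and its Riccati equation $\dot p=\alpha^2p$, $p_T=1$, gives
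\[
V_\delta=a^2\exp\Big(-\int_0^T\alpha_t^2\,dt\Big).
\]
For $\rho<1$, summing geometric series yields
\[
V'=-\frac{V_0}{(1+\rho)^2}\Big(\frac{2\rho}{1+\rho}+\frac{\rho^2}{1-\rho^2}\Big).
\]
This agrees with \eqref{price}, where $\Sigma=0$, $\Xi=1-\rho^2$, and $\pi^*=-\frac\rho{1+\rho}\iota Px^*$ is a martingale.

For $\rho\ge1$ we have $\lambda_*=0$. If $\rho=1$, then $\Psi(-1)=0$ and $V_\delta\to a^2e^{-T/2}$, whereas $V_0=a^2e^{-T/4}$. If $\rho>1$, then $\Psi$ is uniformly positive but $\Xi=0$, and $V_\delta\to0$. So neither half of condition (c) can be dropped, even to obtain $V_\delta\to V_0$ for a nonnegative cost.
\end{exa}

\end{document}
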